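# Sharp Growth Conditions on the Restart Threshold of Spectral CG-Type Projection Methods for Nonlinear Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Keywords:** hyperplane projection | line search | nonlinear monotone equations | restart strategy | trust region property | Zoutendijk condition

## ABSTRACT

The spectral conjugate gradient (CG)-type projection framework of Liu, Li, Shao, and Zhang accepts an arbitrary conjugate parameter $\beta_k$ and restarts as soon as $|\beta_k|\|d_{k-1}\|$ exceeds the residual norm. We ask how far this test can be loosened. We multiply its threshold by a nondecreasing factor $\Delta_k\ge1$ and determine exactly when convergence on solvable problems survives for every choice of $\beta_k$. For continuous monotone mappings, the condition is that $\Delta_k$ be bounded. For locally Lipschitz monotone mappings, it is $\sum\Delta_k^{-4}=\infty$ under three classical line searches, and $\sum\Delta_k^{-8}=\infty$ under the line search introduced with the framework. The corresponding exponents are 2 and 4 for cocoercive mappings, and 4 and 2 for skew-symmetric affine mappings. We also prove that no line search with bounded step-lengths can lower the exponent 4 for Lipschitz monotone mappings. In particular, without restart and inertia, the Fletcher–Reeves version fails on a linear monotone system in $\mathbb R^3$, from an open set of initial points, for all step-lengths below a prescribed bound.

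**MSC2020 Classification:** 65K05, 65H10, 90C56

## 1 | Introduction

This paper concerns the equation

$$F(u)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is, $[F(u)-F(v)]^\top(u-v)\ge0$ for all $u,v$. A CG-type projection method searches along a direction $d_k$ for a hyperplane that separates the iterate from the solutions, and then projects toward that hyperplane. The idea of the projection is due to Solodov and Svaiter [2]. The classical line searches for this purpose are those of Zhang and Zhou [3], Li and Li [4], and Amini and Kamandi [5].

Many directions have been studied. Papp and Rapajić [6] proposed variants of the Fletcher–Reeves (FR) direction. Jin et al. [7] applied Anderson acceleration to a general framework of such methods. Hamiss et al. [8] recently proved convergence of a spectral method without Lipschitz continuity. The convergence proofs known to us in this area show that $d_k$ stays bounded, either outright or under the hypothesis that the method fails.

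Liu, Li, Shao, and Zhang [1] obtain boundedness for an arbitrary conjugate parameter. They restart whenever $|\beta_k|\|d_{k-1}\|>\|F_k\|$, where $F_k$ is the current residual. They also introduce a line search whose acceptance threshold saturates as $\|d_k\|$ grows. Both devices respond to long directions, but the restart keeps $\|d_k\|/\|F_k\|$ bounded, so the new line search never meets a direction that is long relative to the residual. This suggests a question: *how fast may the restart threshold grow, and does the saturated line search permit faster growth?*

We answer it for the test $|\beta_k|\|d_{k-1}\|>\Delta_k\|F_k\|$ with nondecreasing $\Delta_k\ge1$.

### 1.1 | Exact Growth Conditions

Each entry of Table 1 is necessary and sufficient for convergence on all solvable problems of the class, for all conjugate parameters (Theorems 1 and 2). Here $F$ is *cocoercive* if $\|F(u)-F(v)\|^2\le L[F(u)-F(v)]^\top(u-v)$ for some $L>0$ and all $u,v$. It is *skew affine* if $F(u)=Au-b$ with $A^\top=-A$.

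**TABLE 1** | Exact conditions on the restart threshold.

| Class of mappings | Classical line searches | Saturated line search |
|---|---|---|
| Continuous monotone | $\sup\Delta_k<\infty$ | $\sup\Delta_k<\infty$ |
| Locally Lipschitz monotone | $\sum\Delta_k^{-4}=\infty$ | $\sum\Delta_k^{-8}=\infty$ |
| Cocoercive | $\sum\Delta_k^{-2}=\infty$ | $\sum\Delta_k^{-4}=\infty$ |
| Skew affine | $\sum\Delta_k^{-4}=\infty$ | $\sum\Delta_k^{-2}=\infty$ |

Under the continuity assumption of [1], the restart test can therefore be loosened only by a bounded factor. Saturation doubles the admissible growth exponent on skew problems, from $k^{1/4}$ to $k^{1/2}$. It halves that exponent on general Lipschitz problems, from $k^{1/4}$ to $k^{1/8}$.

### 1.2 | A Barrier for All Line Searches

If $\sum\Delta_k^{-4}<\infty$, no rule with bounded step-lengths gives convergence for all conjugate parameters, even on linear problems in $\mathbb R^3$ (Theorem 3). If the restart is removed, the FR parameter itself fails. All counterexamples in this paper have the inertia switched off, as [1] allows.

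### 1.3 | Relation to Earlier Work

In minimization, Zoutendijk's condition [9] gives convergence when $\sum\cos^2\theta_k=\infty$, where $\theta_k$ is the angle between $d_k$ and the negative gradient. It underlies the convergence of FR [10] and of parameters dominated by FR [11]. Zhang, Zhou, and Li [12] proved convergence in minimization for the spectral FR direction used here. Our results show that hyperplane projection needs the fourth power of the cosine, and that these conclusions about FR do not carry over.

The factor two between the second and third rows of Table 1 parallels the conditions $\sum\lambda_k^2=\infty$ and $\sum\lambda_k=\infty$ of Brézis and Lions [13] for proximal steps. A failure of FR in a different setting, vector optimization with standard Wolfe steps, is given in [14]. Our sufficiency proofs quantify the standard argument of [1, 2]. The main work lies in the matching counterexamples.

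Section 2 states the algorithm, Section 3 proves sufficiency, and Section 4 proves necessity. Section 5 treats arbitrary line searches, and Section 6 concludes.

## 2 | Motivation and Algorithmic Framework

All four line searches select the largest $t$ in the grid $\mathcal T=\{\varsigma\rho^j:j=0,1,\dots\}$ such that

$$-F(\eta_k+td_k)^\top d_k\ \ge\ \sigma t\,\Phi\big(\|F(\eta_k+td_k)\|,\|d_k\|\big). \tag{2}$$

The *classical* line searches [3–5] use, respectively,

$$\Phi(a,b)=b^2,\qquad \Phi(a,b)=ab^2,\qquad \Phi(a,b)=\frac{a}{1+a}\,b^2 .$$

The *saturated* line search [1] uses

$$\Phi(a,b)=\frac{a}{\mu_1+a}\cdot\frac{b^2}{\mu_2+b^2}.$$

Saturation permits a long trial step along a long direction. It also accepts a hyperplane that barely separates the iterate from the solutions. Table 1 shows which effect prevails in each class.

**ALGORITHM 1** | The framework of [1] with restart threshold $\Delta_k$.

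**Step 0.** Fix $\sigma,\varsigma,\mu_1,\mu_2>0$, $\rho\in(0,1)$, $\varrho>1$, and $0<\underline\gamma\le\gamma_k\le\overline\gamma<2$. Fix a nondecreasing sequence $\Delta_k\in[1,\infty]$. Choose $u_{-2},u_{-1},u_0$ and set $k=0$.

**Step 1.** Form $\eta_k=u_k+\phi_k(u_k-u_{k-1})+\psi_k(u_{k-1}-u_{k-2})$. The coefficients $\phi_k,\psi_k\in[0,1)$ are capped as in [1], so that $\sum\|\eta_k-u_k\|<\infty$. Put $F_k=F(\eta_k)$ and stop if $F_k=0$.

**Step 2.** Set $d_0=-F_0$. For $k\ge1$, take any scalar $\beta_k$ and vector $p_k$, and set

$$d_k=\begin{cases}-F_k+\beta_k\Pi_kd_{k-1},&\text{if }|\beta_k|\|d_{k-1}\|\le\Delta_k\|F_k\|,\\[1mm] -F_k+\dfrac{F_k^\top y_{k-1}}{\varrho\|p_k\|\|y_{k-1}\|}\,p_k,&\text{otherwise.}\end{cases} \tag{3}$$

Here $\Pi_k$ is the orthogonal projector onto $F_k^\perp$ and $y_{k-1}=F_k-F_{k-1}$. The last term is omitted if its denominator vanishes.

**Step 3.** Find $t_k$ from (2). Put $z_k=\eta_k+t_kd_k$ and $g_k=F(z_k)$. Stop if $g_k=0$.

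**Step 4.** Set $u_{k+1}=\eta_k-\lambda_kg_k$ with $\lambda_k=-\gamma_kt_k\,g_k^\top d_k/\|g_k\|^2$. Increase $k$ and return to Step 1.

*Remark 1.* For $\Delta_k\equiv1$ this is the algorithm of [1], with zero stopping tolerance and with the spectral constant $c=1$ used in its experiments. For $\Delta_k\equiv\infty$ there is no restart.

A run *converges* if it stops at a solution or if $u_k$ tends to a solution. Fix a line search and the other parameters of Step 0. We call $\{\Delta_k\}$ **safe** for a class of mappings if every run converges on every solvable problem of the class. This covers all dimensions, initial points, inertial coefficients, $\beta_k$, and $p_k$.

**Lemma 1.** *With $c_1=1-1/\varrho$, every direction satisfies*

$$c_1\|F_k\|^2\le-F_k^\top d_k\le2\|F_k\|^2,\qquad c_1\|F_k\|\le\|d_k\|\le2\Delta_k\|F_k\|.$$

*The line search terminates, and $\lambda_k>0$ unless the algorithm stops.*

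*Proof.* In the first branch of (3), the added vector is orthogonal to $F_k$ and has norm at most $\Delta_k\|F_k\|$. In the second, it has norm at most $\|F_k\|/\varrho$. This gives the inequalities. As $t\downarrow0$, the left side of (2) has a positive limit and the right side tends to zero. Finally, the right side is positive if $g_k\neq0$. □

## 3 | Theoretical Convergence

**Assumption 1.** The mapping $F$ is continuous and monotone, and (1) has a solution $u^*$.

Write $s_k=\lambda_k\|g_k\|=\|u_{k+1}-\eta_k\|$. In this section, $c$ and $C$ are positive constants that may depend on the run but not on $k$. The next lemma is standard [1, 2].

**Lemma 2.** *Under Assumption 1,*

$$\|u_{k+1}-u^*\|^2=\|\eta_k-u^*\|^2-\frac{2-\gamma_k}{\gamma_k}s_k^2-2\lambda_kg_k^\top(z_k-u^*). \tag{4}$$

*In an infinite run, $\{\eta_k\}$ is bounded, $\sum s_k^2<\infty$, and $\sum\lambda_kg_k^\top(z_k-u^*)<\infty$. If the run does not converge, then $\inf\|F_k\|>0$.*

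*Proof.* Expand the square and use $\lambda_kg_k^\top(\eta_k-z_k)=s_k^2/\gamma_k$ to get (4). Monotonicity gives $g_k^\top(z_k-u^*)\ge0$. Hence $\|u_{k+1}-u^*\|\le\|u_k-u^*\|+\|\eta_k-u_k\|$, so $\|u_k-u^*\|$ converges for every solution $u^*$. Then $\|\eta_k-u^*\|^2\le\|u_k-u^*\|^2+C\|\eta_k-u_k\|$, and summing (4) bounds both series. If $\liminf\|F_k\|=0$, some cluster point of $\{u_k\}$ is a solution, and the whole sequence converges to it. □

**Lemma 3.** *Under Assumption 1, consider a run that does not converge.*

1. *The sequence $\{d_k\}$ is unbounded.*
2. *If $F$ is locally Lipschitz, then $s_k\ge c\|d_k\|^{-2}$ for the classical line searches and $s_k\ge c\|d_k\|^{-4}$ for the saturated one.*
3. *If $F$ is skew affine, then $s_k\ge c\|d_k\|^{-1}$ for the saturated line search.*
4. *If $F$ is cocoercive, then $\sum s_k<\infty$.*

*Proof.* By Lemmas 1 and 2, $c\le\|F_k\|\le C$ and $\|d_k\|\ge c$. Let $\Omega$ be a closed ball containing the unit ball about every $\eta_k$. Put $e=g_k/\|g_k\|$. Monotonicity gives $[g_k-F(\eta_k+e)]^\top(t_kd_k-e)\ge0$. Since $g_k^\top d_k<0$ and $F$ is bounded on $\Omega$,

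$$\|g_k\|\le C(1+t_k\|d_k\|).$$

By (2), $s_k\ge\underline\gamma\sigma t_k^2\,\Phi(\|g_k\|,\|d_k\|)/\|g_k\|$. Therefore

$$s_k\ge\frac{c\,t_k^2\|d_k\|^2}{1+t_k\|d_k\|}\quad\text{(classical)},\qquad s_k\ge\frac{c\,t_k^2}{1+t_k\|d_k\|}\quad\text{(saturated)}. \tag{5}$$

Both bounds increase with $t_k$.

(1) If $\{d_k\}$ were bounded, uniform continuity of $F$ on $\Omega$ would make (2) hold for all $t$ below a fixed positive number. Then $t_k\ge c$ and $s_k\ge c$, contradicting Lemma 2.

(2) Let $L$ be a Lipschitz constant on $\Omega$. If $t\|d_k\|^2$ is below a small constant, the trial point lies in $\Omega$. The left side of (2) is then at least $c_1\|F_k\|^2-Lt\|d_k\|^2$, and the right side is at most $Ct\|d_k\|^2$. Thus $t_k\ge c\|d_k\|^{-2}$, and (5) applies.

(3) The left side of (2) equals $-F_k^\top d_k\ge c$, and $\Phi\le1$. Thus $t_k\ge c$, and (5) applies.

(4) Cocoercivity and Lemma 1 give

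$$\|g_k-F_k\|^2\le Lt_k(g_k-F_k)^\top d_k\le2Lt_k\|F_k\|^2 .$$

Hence $\{g_k\}$ is bounded, and (2) yields $s_k\ge ct_k^2$ for all four line searches. It follows that $t_k\to0$, so $\|g_k\|\ge c$ for large $k$. Since $\lambda_kg_k^\top(z_k-u^*)\ge s_k\|g_k\|/L$, Lemma 2 gives the claim. □

**Theorem 1.** *Each condition in Table 1 implies that $\{\Delta_k\}$ is safe for the corresponding class and line search.*

*Proof.* Suppose that a run does not converge. We have $\|d_k\|\le C\Delta_k$, so Lemma 3(1) settles the first row. For the second and fourth rows, combine Lemma 3(2) and (3) with $\sum s_k^2<\infty$. For the third row, combine Lemma 3(2) and (4). □

*Remark 2.* Take $\Delta_k\equiv\infty$ and $\beta_k=\beta_k^{\rm FR}:=\|F_k\|^2/\|F_{k-1}\|^2$. Then $D_k=d_k/\|F_k\|^2$ satisfies $\|D_k\|^2\le\|D_{k-1}\|^2+\|F_k\|^{-2}$, as in [12]. A nonconvergent run would have $\|d_k\|^2=O(k)$. By Lemma 3, FR therefore needs no restart on cocoercive problems with a classical line search, or on skew affine problems with the saturated one. Section 5 shows that it can fail on the direct sum of two such problems.

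## 4 | Sharpness Analysis

In all examples below, $\eta_k=u_k$, the restart is never triggered, and the only solution is $0$. By (4), $r_k=\|u_k\|$ is nonincreasing. Two reductions are used.

First, a run for $F(\kappa\,\cdot)$ with parameters $(\varsigma,\sigma)$ becomes a run for $F$ with parameters $(\kappa\varsigma,\sigma/\kappa)$ when $u_k$ and $t_k$ are multiplied by $\kappa$. This preserves all four classes, so we may assume $\varsigma\le10^{-4}$.

Second, if a condition of Table 1 fails, it also fails for $\min\{\Delta_k,k+1\}$. In this section we may therefore assume that $\Delta_k$ is finite and tends to infinity.

For a trial step $t$, put $q=-F(u_k+td_k)^\top d_k/\|F_k\|^2$, and let $q_k$ be its value at $t_k$. Monotonicity gives $q\le1$. Every line search rejects $t$ if $q<0$. The saturated test is passed if $\|F_k\|^2q\ge\sigma t$.

### 4.1 | Planar Examples

Identify $\mathbb R^2$ with $\mathbb C$. Let $F(u)=\alpha u$, where $\alpha=i$ (skew) or $\alpha=1+i$ (cocoercive). If $d_k=-(1+iE_k)F_k$ with $E_k\ge0$, then $g_k=\zeta_kF_k$, where

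$$\zeta_k=1-t_k\alpha(1+iE_k),\qquad q_k=1-t_k(1+E_k^2)\operatorname{Re}\alpha,\qquad \frac{s_k}{r_k}=\frac{|\alpha|\gamma_kt_kq_k}{|\zeta_k|}. \tag{6}$$

For $\alpha=i$ we have $|\zeta_k|\ge1+t_kE_k$. For $\alpha=1+i$, the inequality $q_k\ge0$ gives $|\zeta_k-1|\le\sqrt{2t_k}\le1/2$. In both cases $g_k\ne0$ and

$$s_k\le6t_kq_kr_k. \tag{7}$$

**Lemma 4.** *There is $\vartheta\in(0,1/2]$ with the following property. For arbitrarily large $k_0$, some run with $\beta_k=0$ for $k\le k_0$ has $1\le r_{k_0}\le2$. This run can be continued, without restart, with any values $E_k\in[1,\vartheta\Delta_k]$ for $k>k_0$.*

*Proof.* Start far from $0$ and use $\beta_k=0$. This is also a run for $\Delta_k\equiv1$, so it converges by Theorem 1. Let $k_0$ be the first index with $r_k\le2$. By (7), $r_{k_0}\ge1$, and $k_0\to\infty$ as $r_0\to\infty$.

In the plane, the first branch of (3) produces $d_k=-(1+iE)F_k$, for any real $E$, with a parameter satisfying

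$$\frac{|\beta_k|\|d_{k-1}\|}{\|F_k\|}=\frac{|E|}{\sin\angle(d_{k-1},F_k)}, \tag{8}$$

provided that the sine is nonzero. Since $r_{k_0}\in[1,2]$ and $d_{k_0}=-F_{k_0}$, the numbers $t=t_{k_0}$ and $\lambda=\lambda_{k_0}$ have positive lower bounds independent of $k_0$. The ratio $F_{k_0+1}/F_{k_0}=1-\lambda\alpha(1-t\alpha)$ has modulus at most 1, and its imaginary part has modulus at least $\lambda/2$. Hence the sine at $k=k_0+1$ is at least a fixed $\vartheta\in(0,1/2]$.

At later steps, $E_{k-1}\ge1$, so the angle between $-d_{k-1}$ and $F_{k-1}$ lies in $[\pi/4,\pi/2]$. By (7), the residual turns by less than $\pi/12$. The sine is then at least $1/2$. □

**Proposition 1.** *The conditions in the last two rows of Table 1 are necessary.*

*Proof.* Apply Lemma 4 with $k_0$ so large that the tail of the relevant convergent series is small. By (7), $r_{k_0+1}\ge0.9$. We show by induction that $r_k\ge1/2$ for all $k$.

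*Skew case.* Take $\alpha=i$ and $E_k=\vartheta\Delta_k$. Since $g_k^\top z_k=0$, (4) gives $r_{k+1}^2\ge r_k^2-2s_k^2/\underline\gamma$. By (6), $s_k\le2r_k/E_k=O(\Delta_k^{-1})$, which settles the saturated line search. For a classical line search, $\|g_k\|\ge1/2$ gives $\Phi\ge\|d_k\|^2/3$. Hence $t_k\le3/(\sigma E_k^2)$ and $s_k=O(\Delta_k^{-2})$.

*Cocoercive case.* Take $\alpha=1+i$ and use $r_{k+1}\ge r_k-s_k$. For a classical line search, choose $E_k=\vartheta\Delta_k$. Then $q_k>0$ forces $t_k<E_k^{-2}$, so $s_k=O(\Delta_k^{-2})$.

For the saturated line search, let $t_k^*$ be the least element of $\mathcal T$ that is at least $(\vartheta\Delta_k)^{-2}$. Define $E_k$ by

$$t_k^*(1+E_k^2)=1-2\sigma t_k^*.$$

For large $k_0$ we have $1\le E_k\le\vartheta\Delta_k$ and $1-2\sigma t_k^*>\rho$. Every larger grid point therefore has $q<0$. The step $t_k^*$ has $q=2\sigma t_k^*$, and it is accepted because $\|F_k\|^2\ge1/2$. By (7), $s_k=O(\Delta_k^{-4})$.

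All implied constants are independent of $k_0$, so the induction closes in each case. □

**Proposition 2.** *If $\{\Delta_k\}$ is unbounded, it is not safe for continuous monotone mappings under any of the four line searches.*

*Proof.* Take the initial part of the run in Lemma 4 for $\alpha=1+i$, with $\vartheta\Delta_{k_0}\ge64$. Let $\chi$ equal $0$ on $[0,1/2]$ and $1$ on $[3/4,\infty)$. Set

$$\chi\big(\tfrac12+2^{-j-1}\big)=\frac{2}{\vartheta\Delta_{k_0+j}}\qquad(j\ge2),$$

and interpolate linearly. Then $\chi$ is continuous and nondecreasing, and $\chi\le1/32$ on $[0,5/8]$. The mapping

$$F(u)=\big(i+\chi(|u|)\big)u$$

is the sum of a skew mapping and the gradient of a convex function, so it is monotone. It equals $(1+i)u$ at every point evaluated up to $u_{k_0+1}$.

For $k>k_0$, write $\chi_k=\chi(r_k)$ and choose $E=-2/\chi_k$. This gives

$$d_k=-(A_k-i)u_k,\qquad A_k=\chi_k+2/\chi_k\ge3.$$

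We claim that $\delta_k:=r_k-1/2\ge2^{-(k-k_0)-1}$. This holds for $k=k_0+1$. Assume it for $k$. Since

$$-g_k^\top d_k=-r_k^2-\chi(|z_k|)\,z_k^\top d_k,$$

acceptance forces $|z_k|>1/2$ and $z_k^\top d_k<0$. Hence $1/4<|z_k|^2<z_k^\top u_k=r_k^2(1-t_kA_k)$, which gives $t_k\le\delta_k\chi_k/r_k$. Consequently,

$$s_k\le\frac{2t_k\|F_k\|^2}{|z_k|}\le8t_kr_k^2\le\min\{16\delta_k\chi_k,\ 32\varsigma\}\le\frac{\delta_k}{2}.$$

The last step uses the first bound if $\delta_k\le1/8$ and the second otherwise. The claim follows, and it implies $2/\chi_k\le\vartheta\Delta_k$.

It remains to check (8). At $k=k_0+1$ the sine is at least $\vartheta$. Afterwards, the argument of $F_k/u_k$ lies in $[\pi/4,\pi/2]$, that of $-d_{k-1}/u_{k-1}$ lies in $[-\pi/6,0]$, and $u_k$ turns by less than $\pi/12$. The sine is thus at least $1/2$. No restart occurs, and $r_k>1/2$ for all $k$. □

### 4.2 | A Three-Dimensional Example

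Let $J$ be the rotation of $\mathbb R^2$ through a right angle, and consider the linear monotone mapping

$$F(x,v)=(Jx,\ v),\qquad x\in\mathbb R^2,\ v\in\mathbb R. \tag{9}$$

We drop the index $k$ and mark the index $k+1$ by a prime. Write

$$u=(x,-b),\qquad r=\|u\|=\|F(u)\|,\qquad d=r^2D,\qquad D=(h,w),\qquad \beta'=\nu\,\frac{r'^2}{r^2}.$$

Thus $\nu=1$ is the FR parameter. Put

$$\tau=tr^2,\qquad M=h^\top x,\qquad P=1-wb,\qquad Q=M+\tau\|h\|^2.$$

The component $w$ will limit the step-length, and $P$ will measure the progress in the plane of rotation.

**Lemma 5.** *For (9), without inertia or restart, every trial step has $q=1-\tau w^2$. Moreover, $\|h\|^2\|x\|^2=M^2+P^2$, and*

$$\|x'\|^2\ge\|x\|^2-2\lambda\tau P, \tag{10}$$

$$b'=b+\lambda(\tau w-b),\qquad w(b'-b)=\lambda(P-q), \tag{11}$$

$$M'=\nu\widetilde M,\qquad w'=\nu\widetilde w+(1-\nu)\frac{b'}{r'^2}, \tag{12}$$

*where $\widetilde M=M+\lambda P$ and $\widetilde w=w+\lambda(Q+q-P)b'/r'^2$. The next restart is avoided exactly when $|\nu|r'\|D\|\le\Delta'$. If $r\le1$, $\|x\|\ge1/2$, and $M\ge0$, then $g\ne0$ and*

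$$\lambda\le8\tau q,\qquad\lambda Q\le2. \tag{13}$$

*Proof.* The identity $D^\top F(u)=-1$ says that $P=-h^\top Jx$. This gives the formula for $\|h\|$. We have $z=(x+\tau h,\ \tau w-b)$, which gives the formula for $q$, the identities (11), and $x'=x-\lambda J(x+\tau h)$. Hence (10) holds and $h^\top x'=\widetilde M$.

Direct calculation gives $1+D^\top F(u')=\lambda(Q+q-P)$. By (3),

$$D'=\nu\Big(D-\frac{1+D^\top F(u')}{r'^2}F(u')\Big)-(1-\nu)\frac{F(u')}{r'^2},$$

and (12) follows. The restart criterion follows from $|\beta'|\|d\|=|\nu|r'^2\|D\|$. Finally, $\lambda=\gamma\tau q/\|z\|^2$ and $\|z\|^2\ge\|x\|^2+\tau M+\tau Q$, which give (13). □

**Proposition 3.** *If $\sum\Delta_k^{-8}<\infty$, some run on (9) with the saturated line search does not converge.*

*Proof.* We proceed in three phases.

**Phase I: Initial segment.** Use $\beta_k=0$. While $r^2\ge\sigma$, the full step $\varsigma$ is accepted, $\underline\gamma\varsigma/2\le\lambda\le3\varsigma$, and

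$$b'=(1-\lambda+\lambda\varsigma)b,\qquad x'=(1-\lambda\varsigma)x-\lambda Jx.$$

Each step multiplies $b/\|x\|$ by a factor in $[0.99,\,1-\lambda/2]$. Start with $x\ne0$ and $b/\|x\|$ large and positive. The first index $k_0$ with $b/r\le1/100$ is then finite and as large as we wish, and at that index $b/r\ge1/200$. The full-step iteration is homogeneous, so we may scale the initial point to have $r_{k_0}=2\sqrt\sigma$.

Now renumber so that $k_0=0$, and divide the iterates and directions by $r_0$. In these units, a trial step with $q\ge t$ passes the test as long as $r\ge1/2$.

Put $K=800/(\underline\gamma\varsigma)$. Let $t_k^*$ be the least element of $\mathcal T$ that is at least $(K/\Delta_k)^2$. This sequence is nonincreasing. By the choice of $k_0$, we may assume that $t_k^*<\min\{10^{-5},1-\rho\}$ and $\sum(t_k^*)^4\le1/100$.

**Phase II: Choice of the directions.** For $k\ge1$, we choose the conjugate parameter so that

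$$w=\min\{1/b,\ w^*\},\qquad w^*=\frac1r\sqrt{\frac{1-t^*}{t^*}}.$$

Phase III shows that this is possible with $\nu>0$ and without restart. We maintain by induction

$$\|x\|\ge\tfrac12,\qquad M\ge0,\qquad r\sqrt{t^*(1-t^*)}\le b\le\tfrac1{100}. \tag{14}$$

These hold at $k=1$, and they imply $0\le P\le t^*$.

Suppose that $w=w^*$. The step $t^*$ has $q=t^*$, and every larger grid point has $q<0$. Hence $t=q=t^*$ and $\tau w=r\sqrt{t^*(1-t^*)}\le b$. By (11), $\tau w\le b'\le b$. By (13), $\lambda\tau P\le8(t^*)^4$.

Suppose instead that $w=1/b<w^*$. Then $P=0$. The step $t^*$ passes the test, so $t\ge t^*$. By (11), $b'=(1-\lambda q)b$, and therefore $b'^2\ge(1-q)b^2=\tau\ge t^*r^2$.

In both cases $\tau w\le b$ and $b/2\le b'\le b$, and the bounds on $b$ in (14) persist. By (12), $M'\ge0$. Summing (10), including the step $k=0$, gives

$$\|x'\|^2\ge1-10^{-4}-16\varsigma^2-16\sum(t_k^*)^4>\tfrac14 .$$

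**Phase III: Admissibility.** Put $\ell=w-b/r^2$ and $\widetilde\ell=\widetilde w-b'/r'^2$. By (12), $\ell'=\nu\widetilde\ell$. By (11),

$$r^2\ell=w\|x\|^2-Pb,\qquad r'^2\widetilde\ell=w\|x'\|^2-Pb'+\lambda Qb'. \tag{15}$$

We show, within the same induction, that

$$\widetilde\ell>0,\qquad\widetilde M\le400\widetilde\ell,\qquad\|D\|\le K\widetilde\ell. \tag{16}$$

At $k=0$ we have $w=b$, $P=\|x\|^2$, $M=0$, and $\|D\|=1$. Then (15) gives $\widetilde\ell\ge b\|x\|^2\lambda(1-3\varsigma)\ge\lambda/400$, and (16) follows.

For $k\ge1$, (14) gives $w\ge99$ and $\ell\ge w/2$. The previous step gives $M\le400\ell$. By (10) and (15),

$$\widetilde\ell\ge\ell+\lambda b\,(M/2-2P)/r^2\ge\ell-1.$$

If $M\le\ell-2$, then $\widetilde M\le\widetilde\ell$. Otherwise $M\ge\ell/2$, so $bM^2/(4\ell)\ge bw/32\ge P$. In that case

$$\frac{\widetilde M}{M}=1+\frac{\lambda P}{M}\le1+\frac{\lambda bM}{4\ell}\le\frac{\widetilde\ell}{\ell}.$$

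Either way $\widetilde M\le400\widetilde\ell$. Also $\|D\|\le w+2(M+1)\le803\ell\le K\widetilde\ell$. This proves (16).

The required value of $w'$ is thus produced by $\nu=\ell'/\widetilde\ell>0$, and

$$\nu r'\|D\|\le Kr'w'\le K(t_{k+1}^*)^{-1/2}\le\Delta_{k+1}.$$

No restart occurs. By (14), the run does not converge. □

**Theorem 2.** *For each class and line search in Table 1, a nondecreasing sequence $\Delta_k\in[1,\infty]$ is safe if and only if it satisfies the listed condition.*

*Proof.* Sufficiency is Theorem 1. Propositions 1 and 2 give necessity in the first, third, and fourth rows. In the second row, the skew example of Proposition 1 covers the classical line searches, and Proposition 3 covers the saturated one. □

## 5 | Arbitrary Line Searches

Neither column of Table 1 dominates the other. One might hope for a line search that has exponent 2 on both cocoercive and skew problems and keeps it on all Lipschitz monotone problems. The next theorem rules this out. Call a step-length *admissible* if $0<t_k\le\varsigma$ and $g_k^\top d_k<0$. The second inequality is the usual separation condition.

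**Theorem 3.** *Let $\varsigma>0$, and let $\Delta_k\in[1,\infty]$ be nondecreasing with $\sum\Delta_k^{-4}<\infty$. There exist $\kappa>0$, a nonempty open set of initial points in $\mathbb R^3$, and a rule that selects $\beta_k\in[0,\beta_k^{\rm FR}]$ from the past of the run, with the following property.*

*Apply Algorithm 1 without inertia to $F(x,v)=\kappa(Jx,v)$, starting in that set, with arbitrary admissible step-lengths in place of (2). Then no restart occurs and $\inf_k\|F(u_k)\|>0$. If $\Delta_k\equiv\infty$, the rule is $\beta_k=\beta_k^{\rm FR}$.*

*Proof.* By scaling, we work with (9) and may take $\varsigma\le10^{-4}$ as small as we wish. Below, $C$ denotes an absolute constant, and $H\ge2$ is a large absolute constant fixed at the end.

Choose $k_0$ so that $\Delta_{k_0}\ge6H$ and $\sum_{k\ge k_0}\Delta_k^{-4}\le1/H$. Take $k_0=0$ if $\Delta_k\equiv\infty$. Start with $1/300<b/r<1/200$ and use $\beta_k=0$ for $1\le k\le k_0$. A step along $-F_k$ has length at most $2\varsigma r$. Hence, for small $\varsigma$, we have $1/400\le b/r\le1/100$ at index $k_0$. Renumber and rescale so that $k_0=0$ and $r_0=1$. Then $w_0=b_0$ and $M_0=0$.

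For the factors $\nu\in(0,1]$ specified in Phase III, we prove by induction that

$$\|x\|\ge\tfrac12,\qquad0<b\le\tfrac1{100},\qquad w>0,\qquad M\ge0,\qquad G:=M+2P\ge0. \tag{17}$$

Assume (17) up to the current index. All sums below extend only that far.

**Phase I: Invariance of the signs.** Admissibility means $\tau w^2<1$, so $\tau w\le\sqrt\varsigma\le1/100$. By (11) and (13), $2b/3\le b'\le1/100$. By (10) and $P\le1$, we have $r'^2\ge1/5$. Put

$$e=b'^2/r'^2\le5\cdot10^{-4},\qquad U=\lambda Qb'/r'^2\ge0.$$

By (11) and (12), $P'=\nu\widetilde P+(1-\nu)(1-e)$, where

$$\widetilde P=P+(1-e)\lambda(q-P)-e\lambda Q. \tag{18}$$

Since $P\ge-M/2$, we have $\widetilde M\ge0$. Also,

$$\widetilde M+2\widetilde P\ge G-(1-2e)\lambda P-2e\lambda Q. \tag{19}$$

Suppose that $\tau M\le1$. From $P^2\le M^2/4+G/2$ and $\|h\|^2\le4(M^2+P^2)$ we get $Q\le6M+G$. Substituting $P=(G-M)/2$, the right side of (19) is at least

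$$(1-\lambda)G+\big(\tfrac12-13e\big)\lambda M\ge0.$$

Suppose instead that $\tau M>1$. Then $M>10^4$ and $w^2<M$, so the right side of (19) is at least $M-2\sqrt M-1>0$ by (13). In both cases $M'\ge0$ and $G'\ge0$.

**Phase II: Comparison sequences.** Write $P^\pm=\max\{\pm P,0\}$ and $a=\lambda P^+$. Define

$$W_0=b_0,\quad W'=\nu(W+U),\qquad S_0=0,\quad S'=\nu(S+a).$$

We claim that, up to and including the next index,

$$W/2\le w\le2W+1,\qquad S-W\le M\le S. \tag{20}$$

By (11), $\widetilde w=(1-\omega)w+U$, where

$$\omega=\frac{b'(b'-b)}{r'^2}=\frac{b'^2-b^2}{2r'^2}+\frac{(b'-b)^2}{2r'^2}.$$

The weights $1/r'^2\le5$ are nondecreasing. Summation by parts shows that the first terms sum to at most $5\cdot10^{-4}$ in absolute value over any interval of indices. Next, $g^\top z=(\tau w-b)^2$, so (4) gives $\sum\lambda(\tau w-b)^2\le1/2$. Hence $\sum(b'-b)^2\le4\varsigma$.

Over any interval, $|\sum\omega|$ and $\sum\omega^2$ are therefore at most $1/100$, and $\prod(1-\omega)\in[1/2,2]$. Unrolling (12) gives the first part of (20), because the nonnegative terms $(1-\nu)b'/r'^2$ contribute at most $2\sup(b'/r'^2)\le1$. In particular, $w'>0$.

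For the second part, $M\le S$ is immediate. By (18),

$$(P')^-\le\nu\big[(1-\lambda/2)P^-+b'U\big].$$

Thus $Y=S-M+2P^-$ satisfies $Y_0=0$ and $Y'\le\nu(Y+U)$. It follows that $Y\le W$, which proves (20).

**Phase III: Growth and choice of the parameter.** Put $V=W+Mb/4$. Then $V'=\nu\widetilde V$, where $\widetilde V=W+U+\widetilde Mb'/4$. Using $P\ge-M/2$, $b\le3b'/2$, and $\|h\|\ge M$, we find

$$\widetilde Mb'-Mb\ge\lambda\tau Mw-2\lambda Mb',\qquad U\ge\lambda b'(M+\tau M^2).$$

Together with (20), these give

$$\widetilde V-V\ge\lambda\tau M\,(Mb'+w/4)\ge\tfrac18\lambda\tau MV. \tag{21}$$

Let $N=S+V$ and $\widetilde N=S+a+\widetilde V\ge N+a$. Choose

$$\nu=\min\{1,\ \Delta'/(6\widetilde N)\}.$$

This equals 1 if $\Delta'=\infty$. Then $N'=\min\{\widetilde N,\Delta'/6\}$, so $N$ is nondecreasing and $N\le\Delta/6$. No restart occurs, since

$$\nu r'\|D\|\le w+2(M+|P|)\le3N+3\le\Delta'.$$

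**Phase IV: Bounding the total progress.** By (10), the induction closes once we show that $\sum\tau a\le1/4$. Put $Z=\log(N/V)\ge0$ and $\xi=\lambda\tau M/8\le1$. By (21),

$$\exp(Z'-Z)=\frac VN\Big(1+\frac{S+a}{\widetilde V}\Big)\le1+\frac aN-\frac{S\xi}{N(1+\xi)}.$$

Hence

$$0\le\frac{\lambda\tau MS}{16N}\le\frac aN+Z-Z'. \tag{22}$$

If $S\ge2V$, then $S\ge2N/3$, and $M\ge N/3$ by (20). The middle term of (22) is then at least $\tau aN/72$. If $S<2V$, then $M<2V$, so $W\ge V/2\ge N/6$. In that case $\tau<w^{-2}\le144/N^2$. In both cases,

$$\tau a\le\frac{216a}{N^2}+\frac{72(Z-Z')}{N}. \tag{23}$$

Let $k_1$ be the first index with $N\ge H$, if there is one. Since $\Delta_0\ge6H$, we have $\nu=1$ whenever $N'<H$. The indices with $N<H$ therefore satisfy $\sum a\le H+1$, and they contribute at most $\varsigma(H+1)$ to $\sum\tau a$. For the same reason, $Z_{k_1}\le\log(1+400(H+1))$.

For the remaining indices, $1/N$ is nonincreasing and $Z\ge0$, so

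$$\sum_{k\ge k_1}\frac{Z-Z'}{N}\le\frac{Z_{k_1}}{H}.$$

If $N+a\le\Delta'/6$, then $N'\ge N+a$ and $a/N^2\le2(1/N-1/N')$. These terms sum to at most $2/H$. Otherwise $N\ge\Delta'/12$. Since $a\le8\tau$, we then have

$$\frac{216a}{N^2}\le\frac{a^2}{16}+C(\Delta')^{-4}\le\frac{\tau a}{2}+C(\Delta')^{-4}.$$

Summing (23) and absorbing the terms $\tau a/2$ gives

$$\sum\tau a\le\varsigma(H+1)+\frac{C\log H}{H}.$$

Fix $H$ so that the second term is at most $1/8$. Then choose $k_0$, and finally choose $\varsigma$ so small that the first term is also at most $1/8$. This gives $\|x'\|\ge1/2$ and completes the induction. □

## 6 | Conclusions

We determined how fast a nondecreasing restart threshold may grow in the framework of [1], for four classes of mappings and four line searches. Under continuity alone it must stay bounded. Under local Lipschitz continuity it may grow like $k^{1/4}$ with the classical line searches, and no line search with bounded step-lengths allows a higher power. The saturated line search allows $k^{1/2}$ on skew affine problems but only $k^{1/8}$ in general.

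These are worst-case statements. Apart from the FR case of Theorem 3, the counterexamples use conjugate parameters constructed for the purpose, and a particular formula for $\beta_k$ may tolerate a looser test.
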